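# On the rates of estimation of the optimal ROC curve over a general model space

Claude

*Autonomous unpublished manuscript*

This paper determines for which model spaces the optimal ROC curve can be estimated at a rate when nothing is assumed about the distribution. There are exactly two cases. If the model space has no infinite Vapnik–Chervonenkis–Littlestone (VCL) tree, every point of the curve can be estimated at rate $n^{-1/2}$. At almost every false positive rate one can even attain the Gaussian limit of the empirical ROC curve of a known score. If there is such a tree, no rate is possible at a prescribed point. We also characterize the model spaces that allow a rate for the whole curve, and those that allow shrinking confidence bands. Sections A–E state and discuss the results, and Sections F and G contain the proofs.

## A Practical issues and earlier work

Liu and Zhu [2022] define the optimal ROC curve $\gamma(\mathcal H)$ of a model space $\mathcal H$ as the Pareto frontier of its FPR–TPR pairs. They show at the population level that the constrained method targets this curve even under misspecification, whereas the weighted and cutoff methods may miss it. A user who compares model spaces also needs to know whether the curve can be recovered from data, and how accurately. The table summarizes our answers. The second row is the main result.

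| Goal, under every distribution | Possible if and only if $\mathcal H$ | Holds for monotone classifiers on |
|---|---|---|
| A rate for the whole curve, or its area | has finite VC dimension | $\mathbb R$ |
| A rate for each point | has no infinite VCL tree | $\mathbb R$, $\mathbb N^2$ |
| A valid band that shrinks | is universally Glivenko–Cantelli | $\mathbb R$, $\mathbb N^2$, $\mathbb Z^2$ |

Monotone classifiers on $\mathbb R^2$ fail all three conditions.

Two extremes were known. For VC classes the constrained method is accurate to order $n^{-1/2}$ in both error rates, by uniform convergence [see Scott and Nowak, 2005]. For the space of all classifiers, the Bayes error has no rate of estimation [Antos et al., 1999]. Gaussian limits for the unrestricted optimum therefore need regularity conditions [Feng et al., 2024; Whitehouse et al., 2025].

The closest work concerns universal learning. Bousquet et al. [2021] introduced VCL trees and showed that they decide whether a learning rate exists for realizable distributions. Hanneke and Moran [2026] extended this theory to the excess risk under arbitrary distributions. Their learners may leave $\mathcal H$. Under misspecification such a learner can beat every member of $\mathcal H$, so its test error does not estimate the optimum over $\mathcal H$. Our main new tool, Proposition 1, instead extracts VC classes from the closure of $\mathcal H$ itself.

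The results concern statistical accuracy. We do not claim that the estimators are computationally efficient.

## B Optimal ROC curve over a general model space

Let $\mathcal X$ and $\Theta$ be Polish spaces. Let $\mathcal H=\{h_\theta:\theta\in\Theta\}$, where $(\theta,x)\mapsto h_\theta(x)\in\{\pm1\}$ is Borel. We assume that $\mathcal H$ contains the two constant classifiers.

The data are $n$ independent pairs from $P_+\otimes P_-$, where $P=(P_+,P_-)$ is an arbitrary pair of Borel probability measures. Estimators are universally measurable. Write $\mathrm{FPR}(h)=P_-(h=1)$ and $\mathrm{TPR}(h)=P_+(h=1)$.

Let $Q(a,b)=[a,\infty)\times(-\infty,b]$. For a set $F$ of classifiers, define
$$A(F)=\mathrm{cl}\bigcup_{f\in F}Q(\mathrm{FPR}(f),\mathrm{TPR}(f)),\qquad A=A(\mathcal H).$$
Then $\gamma(\mathcal H)$ is the Pareto frontier of $A$. Distances in the plane use the maximum norm. For $\alpha\ge0$ and $w\in(0,1)$, set
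$$\begin{aligned}
s(\alpha)&=\max\{b:(\alpha,b)\in A\},& \bar s(\alpha)&=\max\{b:(\alpha,b)\in\operatorname{conv}A\},\\
e(w)&=\min_{(a,b)\in A}\max\{wa,(1-w)(1-b)\},& r(w)&=\min_{(a,b)\in A}\{wa+(1-w)(1-b)\}.
\end{aligned}$$

Here $s$ is the height of the optimal curve, which need not be concave or continuous. The number $e(w)$ locates the point where the boundary of $A$ meets a ray from the ideal corner $(0,1)$. The number $r(w)$ is the best weighted error in $\mathcal H$, and $\bar s$ is the convexified curve.

**Definition 1.** A functional $\vartheta(P)$ *has a rate* if there are estimators $\hat\vartheta_n$ and numbers $\epsilon_n\to0$ such that $\mathbb P(|\hat\vartheta_n-\vartheta(P)|>\epsilon_n)\to0$ for every $P$.

A *pattern* is a finite sequence of labeled points, and $T\cup U$ denotes concatenation. A set of classifiers *realizes* a pattern if one of its members agrees with all the labels.

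**Definition 2** [Bousquet et al., 2021]. In a *VCL tree* of $\mathcal H$, each node at level $k=1,2,\dots$ carries $k$ points and has $2^k$ outgoing edges, one for each labeling of these points. The pattern along every finite path from the root must be realized by $\mathcal H$. The tree is *infinite* if it has all levels.

For example, monotone classifiers on $\mathbb N^d$ with $d\ge2$ have infinite VC dimension but no infinite VCL tree. The all-positive path of such a tree would give points with $x_k\not\ge x_i$ for all $i<k$, contrary to Dickson's lemma.

## C Estimation of points on the optimal ROC curve

The first theorem is the dichotomy.

**Theorem 1.**

*(i) If $\mathcal H$ has no infinite VCL tree, there is an estimator $\hat A_n$ of $A$ such that, for every $P$,*
$$\mathbb P\Big(\sup_{z\in\hat A_n}\operatorname{dist}(z,A)>\frac t{\sqrt n}\Big)\le e^{-t^2}\quad\text{for all }t>0,\tag{1}$$
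$$\mathbb E\operatorname{dist}(z,\hat A_n)\le \frac{C(P,z)}{\sqrt n}\quad\text{for all }z\in A.\tag{2}$$
*The values of $e(w)$, $r(w)$ and $\bar s(\alpha)$ computed from $\hat A_n$ have expected error $O(n^{-1/2})$ for every $P$ and all $w,\alpha\in(0,1)$.*

*(ii) If $\mathcal H$ has an infinite VCL tree, then none of $e(w)$, $r(w)$ and $\bar s(\alpha)$ has a rate, for any $w,\alpha\in(0,1)$.*

Thus any rate at one point, however slow, implies the parametric rate at every point. The order $n^{-1/2}$ cannot be improved once $\mathcal H$ contains a nonconstant classifier. On a suitable two-point model, each of the three functionals is affine in a Bernoulli parameter.

The constant in (2) reflects the complexity of $\mathcal H$. The next theorem shows that this dependence can be removed in the limit.

**Theorem 2.** *Suppose that $\mathcal H$ has no infinite VCL tree.*

*(i) There is an estimator $\hat s_n$ such that, for every $P$ and Lebesgue almost every $\alpha\in(0,1)$,*
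$$\sqrt n\,\{\hat s_n(\alpha)-s(\alpha)\}\Rightarrow N\big(0,\ s(\alpha)\{1-s(\alpha)\}+s'(\alpha)^2\alpha(1-\alpha)\big).\tag{3}$$
*The variance can be estimated consistently.*

*(ii) For each $w\in(0,1)$ there is a randomized estimator $\hat r_n$ such that, for every $P$,*
$$\sqrt n\,\{\hat r_n-r(w)\}\Rightarrow N\big(0,\ r(w)\{1-r(w)\}\big).$$

The limit (3) is that of the empirical ROC curve of one given score [Hsieh and Turnbull, 1996]. Here the optimal classifiers need not be unique or nested, and the distributions need not have densities. To our knowledge, (3) is new in this generality even for linear classifiers. The exceptional set of levels depends on $P$, and Proposition 2 shows that it cannot be removed. We do not claim a converse to this almost-everywhere statement.

Part (ii) has no exceptional set, and Theorem 1(ii) is its converse. Either the best error in $\mathcal H$ can be estimated like the bias of a coin, or it has no rate at all.

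## D Constrained method using a data-driven hierarchy

A fixed sequence of VC subclasses does not suffice. Let $\mathcal X$ consist of the finite subsets of $[0,1]$, and let $h_t(x)=1$ exactly when $t\in x$. This example, from Bousquet et al. [2021], has no infinite VCL tree. Yet each of its infinite subclasses has infinite VC dimension.

We let the data choose the subclasses. Let $K$ be the closure of $\mathcal H$ in the compact product space $\{\pm1\}^{\mathcal X}$. Let $R_0$ be the set of patterns realized by $\mathcal H$. For ordinals $\xi$, define
$$R_{\xi+1}=\big\{T:\ \forall k\ \exists x\in\mathcal X^k\ \forall y\in\{\pm1\}^k,\ \ T\cup(x,y)\in R_\xi\big\},\tag{4}$$
and take intersections at limit ordinals. This is a Cantor–Bendixson derivative in which finite VC dimension takes the place of finiteness.

**Proposition 1.** *Suppose that $\mathcal H$ has no infinite VCL tree. Each $T\in R_0$ has a largest ordinal $\operatorname{rk}T$ with $T\in R_{\operatorname{rk}T}$. There are nonempty closed classes $F_T\subseteq K$ such that:*

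*(i) $F_T$ realizes $U$ if and only if $T\cup U\in R_{\operatorname{rk}T}$;*

*(ii) $\mathrm{VC}(F_T)<\infty$;*

*(iii) the rank takes countably many values, and $\operatorname{rk}T$ and $\mathrm{VC}(F_T)$ are universally measurable in $T$.*

Ordinals cannot decrease forever. Hence, if an optimal classifier labels more and more sample points, the rank of the resulting pattern stabilizes. From then on, $F_T$ contains an equally good classifier.

**The hierarchy.** Set aside $J=\lfloor\sqrt n/4\rfloor$ disjoint batches. Batch $j$ has $k$ pairs when $j$ is an odd multiple of $2^{k-1}$. The batches use at most $2J$ pairs, so the number $N$ of remaining pairs satisfies $N\ge n/2$ and $N/n\to1$. With $T$ ranging over the realized labelings of the points in batch $j$, put
$$F_j=\bigcup_TF_T,\qquad \kappa_j=c_0\sum_T\sqrt{\mathrm{VC}(F_T)+1},\qquad p_j=\kappa_j+j.$$
The universal constant $c_0$ is specified in the proof of Lemma 3. In the analysis we extend the batches to an infinite independent sequence.

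**The region.** Given $m$ further pairs, with empirical rates denoted by hats, let
$$\hat A=Q(0,0)\cup Q(1,1)\cup\bigcup_{j\le J}\bigcup_{f\in F_j}Q\Big(\widehat{\mathrm{FPR}}(f)+\frac{2p_j}{\sqrt m},\ \widehat{\mathrm{TPR}}(f)-\frac{2p_j}{\sqrt m}\Big).\tag{5}$$
The estimator $\hat A_n$ is (5) computed from all $N$ remaining pairs. The penalties are those of structural risk minimization [Shawe-Taylor et al., 1998; Scott and Nowak, 2005].

**The bias correction.** Take a training sample of $m$ pairs and a validation sample of $m'\in\{m,m+1\}$ pairs. On the training sample, solve the constrained problem
$$\underset{j\le J,\ f\in F_j}{\text{maximize}}\ \ \widehat{\mathrm{TPR}}(f)-\frac{2p_j}{\sqrt m}\quad\text{subject to}\quad\widehat{\mathrm{FPR}}(f)+\frac{2p_j}{\sqrt m}\le\alpha.\tag{6}$$
Call the solution $(\hat\jmath,\hat f)$. Break ties lexicographically by $j$, then by the training labels, and then by the validation labels. Only these labels enter the estimator.

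Let $\check s$ be the height function of (5) on the training sample, and let
$$\hat\lambda=m^{1/4}\{\check s(\alpha+m^{-1/4})-\check s(\alpha)\}.$$
With tildes denoting validation rates, define
$$S=\widetilde{\mathrm{TPR}}(\hat f)-\hat\lambda\Big\{\widetilde{\mathrm{FPR}}(\hat f)-\widehat{\mathrm{FPR}}(\hat f)-\frac{2p_{\hat\jmath}}{\sqrt m}\Big\}.\tag{7}$$
Set $S=0$ if (6) is infeasible.

Finally, let $N_i=\lfloor N/2^i\rfloor$. For $1\le i\le\frac12\log_2N$, compute $S_i$ by training on the first $N_i$ pairs and validating on the next $N_{i-1}-N_i$. The estimator $\hat s_n(\alpha)$ is the average of the $S_i$, weighted by validation size. Validating sequentially to handle nonunique optimizers is an idea of Luedtke and van der Laan [2016].

## E Additional results on the whole curve

Rates at all points do not combine into a rate for the curve.

**Theorem 3.** *If $\mathrm{VC}(\mathcal H)=d<\infty$, the empirical version of $A$ is within expected Hausdorff distance $C\sqrt{d/n}$ of $A$. If $\mathrm{VC}(\mathcal H)=\infty$, even the area $\int_0^1s(\alpha)\,d\alpha$ has no rate.*

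The first statement is classical. For monotone classifiers on $\mathbb N^2$, the second shows that the area has no rate, although every point has the parametric rate.

A *valid band* of level $1-\delta$ is a pair of random regions with $\mathbb P(L_n\subseteq A\subseteq U_n)\ge1-\delta$ for all $n$ and $P$. It *shrinks* if the Hausdorff distance between $L_n$ and $U_n$ tends to zero in probability for every $P$.

**Theorem 4.** *Let $0<\delta<1/2$. A valid shrinking band exists if and only if $\mathcal H$ is a Glivenko–Cantelli class for every Borel probability measure.*

The necessity argument is in the spirit of Donoho [1988]. The last result marks the limits of the classification. Its second part uses a Baire-class argument, as in Le Cam and Schwartz [1960].

**Proposition 2.**

*(i) For threshold classifiers on $\mathbb R$ and any prescribed $\alpha\in(0,1)$, $s(\alpha)$ has no rate.*

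*(ii) There are two model spaces that realize the same patterns, such that $r(1/2)$ has a universally consistent estimator for one but not for the other.*

Thus the finite patterns of $\mathcal H$ decide whether rates exist, but they cannot decide whether consistent estimators exist.

## F Supporting Lemmas

The first two lemmas and the last two hold for every $\mathcal H$. Lemmas 3 and 4 assume that there is no infinite VCL tree. They use Proposition 1, whose proof relies only on Lemma 1.

**Lemma 1.**

*(i) If $T\in R_\xi$, every pattern whose entries all occur in $T$ is in $R_\xi$. The sets $R_\xi$ decrease with $\xi$, and they are analytic for countable $\xi$.*

*(ii) If $T\in R_\xi$ and $x_0\in\mathcal X$, then $T\cup(x_0,y_0)\in R_\xi$ for some label $y_0$.*

*(iii) If there is no infinite VCL tree, then $R_\xi$ is empty for some countable $\xi$.*

**Proof of Lemma 1.** Part (i) follows by induction. The set $R_0$ is a projection of a Borel set, and analytic sets are closed under Borel preimages, projections and countable intersections.

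We prove (ii) by induction, the case $\xi=0$ being clear. At a limit ordinal, some label works at each earlier stage. Since the sets decrease, one label works at all of them.

Now let $T\in R_{\xi+1}$. For each $k$, choose $2k$ points as in (4). By induction, each of their $2^{2k}$ labelings extends to $x_0$ within $R_\xi$. One label $y_0$ serves at least $2^{2k-1}>\sum_{i<k}\binom{2k}i$ labelings. By the Sauer–Shelah lemma, these labelings shatter $k$ of the points. The same $y_0$ occurs for infinitely many $k$, so (i) gives $T\cup(x_0,y_0)\in R_{\xi+1}$.

For (iii) we use a device of Bousquet et al. [2021]. The finite VCL trees form an analytic set, on which extension by one level is an analytic relation. The relation is well founded because there is no infinite tree. By the Kunen–Martin theorem, a well-founded analytic relation has countable rank [Kechris, 1995, Theorem 31.1]. Write $o(\tau)$ for the rank of a tree $\tau$.

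If all paths of $\tau$ have patterns in $R_\xi$, then $o(\tau)\ge\xi$. Indeed, if they lie in $R_{\xi+1}$, then (4) extends $\tau$ by one level to a tree whose paths lie in $R_\xi$. The limit step is immediate. Applying this to the tree with no levels shows that the empty pattern leaves $R_\xi$ at a countable stage. By (i), that $R_\xi$ is empty. ∎

**Lemma 2.** *For each Borel probability measure $\nu$, at least one of the following holds.*

*(a) For some probability measure $\nu'$, almost surely $\mathcal H$ realizes every labeling of finitely many terms of an i.i.d. sequence from $\nu'$.*

*(b) All members of $K$ are $\nu$-measurable, $(f,g)\mapsto\nu(f\ne g)$ is continuous on $K^2$, and $K$ is a strong Glivenko–Cantelli class for $\nu$.*

*In case (a), $\mathcal H$ has an infinite VCL tree.*

**Proof of Lemma 2.** For a Borel set $E$, let $D_k(E)$ consist of the tuples in $E^{2k}$ whose first $k$ points are labeled $-1$, and last $k$ points $+1$, by some $h\in\mathcal H$. The class is called *stable* if, whenever $\nu(E)>0$, some $D_k(E)$ has outer measure less than $\nu(E)^{2k}$. By theorems of Talagrand [1987], stability implies all of (b); see Fremlin [2003, 465C, 465D, 465G and 465M].

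Suppose that stability fails on $E$. Each $D_k(E)$ is analytic, hence measurable, and so has full measure in $E^{2k}$. Any finite labeling can be padded to a balanced one. This gives (a) with $\nu'=\nu(\cdot\mid E)$. Placing the same $k$ fresh terms of the sequence at every node of level $k$ gives an infinite VCL tree. ∎

When there is no infinite VCL tree, it follows that FPR, TPR and
$$\rho(f,g)=P_+(f\ne g)+P_-(f\ne g)$$
are continuous on $K$. In particular $A(K)=A$, and no closure is needed in the definition of $A(F)$ when $F\subseteq K$ is closed.

**Lemma 3.** *Condition on the batches. For an independent sample of $m$ pairs, let $G^+=\sqrt m(\widehat{\mathrm{TPR}}-\mathrm{TPR})$ and $G^-=\sqrt m(\widehat{\mathrm{FPR}}-\mathrm{FPR})$.*

*(i) The variable $W=\sup_{j\ge1}\sup_{f\in F_j}\max_\pm(|G^\pm(f)|-p_j)_+$ satisfies $\mathbb P(W>t)\le e^{-2t^2}$.*

*(ii) On each $F_j$, the processes $G^\pm$ are asymptotically $\rho$-equicontinuous. The largest $\rho$-distance between members of $F_j$ that agree on the sample tends to zero in probability.*

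**Proof of Lemma 3.** We first check measurability. A continuous function $\Phi$ on $K^2$ is a uniform limit of functions of finitely many coordinates, by the Stone–Weierstrass theorem. Consider its extrema over $f\in F_T$ agreeing with $U$ and $g\in F_{T'}$ agreeing with $U'$. By Proposition 1, these are universally measurable in $(T,T',U,U')$.

Let $U$ and $U'$ range over the finitely many labelings of a sample. It follows that all suprema used here are measurable, including symmetrized suprema over pairs with $P_\pm(f\ne g)<\delta$.

The standard theory of VC classes therefore applies [van der Vaart and Wellner, 1996, Theorems 2.5.2, 2.6.4 and 2.14.1]. Applied to $F_j$ and to its disagreement sets, it gives (ii). It also gives a universal $c_0$ with
$$\mathbb E\sup_{F_T}|G^\pm|\le c_0\sqrt{\mathrm{VC}(F_T)+1}.$$
Hence $\mathbb E\sup_{F_j}|G^\pm|\le\kappa_j$. The bounded differences inequality yields $\mathbb P(W>t)\le2\sum_{j\ge1}e^{-2(j+t)^2}\le e^{-2t^2}$. ∎

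**Lemma 4.** *For each $P$ and $z\in A$ there is $D<\infty$ such that*
$$j^*=\min\{j:z\in A(F_j),\ \kappa_j\le D\}$$
*has finite expectation.*

**Proof of Lemma 4.** Choose $f\in K$ with $z\in A(\{f\})$. Draw an infinite sequence of pairs, and let $T_k$ be the pattern of $f$ on the first $k$ pairs. The ordinals $\operatorname{rk}T_k$ are nonincreasing, hence eventually constant.

For all large $k$, Proposition 1(i) shows that $F_{T_k}$ realizes every $T_l$ with $l\ge k$. By compactness, some $g\in F_{T_k}$ agrees with $f$ on the entire sequence. The Glivenko–Cantelli property of $K$ implies that, almost surely, any such $g$ has the same FPR and TPR as $f$.

Thus, for some $k$, a batch of $k$ pairs gives $z\in A(F_j)$ with probability at least $3/4$. For large $D$, this event and $\kappa_j\le D$ occur together with probability at least $1/2$. Batches of size $k$ are independent and their indices form an arithmetic progression. So $j^*$ has a geometric tail. ∎

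For the lower bounds, the distance between two pairs of distributions is the larger of the two total variation distances.

**Lemma 5.** *Let $\vartheta$ be continuous for this distance, and let $\mathcal P$ be a nonempty family of pairs. Suppose that for each $P\in\mathcal P$ and $\delta>0$ there is $\Delta>0$ with the following property. For every $n$, there are $P^0\in\mathcal P$ and a finitely supported random $P^1\in\mathcal P$ such that:*

- *both are within $\delta$ of $P$;*
- *$|\vartheta(P^1)-\vartheta(P^0)|\ge\Delta$ always;*
- *the sample law under $P^0$ and the averaged sample law under $P^1$ are within $1/4$ in total variation.*

*Then $\vartheta$ has no rate.*

**Proof of Lemma 5.** Fix estimators and $\epsilon_n\to0$. Consider a closed ball of radius $2\delta$ centered in $\mathcal P$. Take the corresponding $\Delta$ and an arbitrarily large $n$ with $\epsilon_n<\Delta/4$.

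Either $|\hat\vartheta_n-\vartheta(P^0)|\ge\Delta/2$ has probability at least $3/8$ under $P^0$, or its complement has probability at least $3/8$ under some value of $P^1$. In both cases, some member of $\mathcal P$ within $\delta$ of the center has error at least $\Delta/2$ with probability at least $3/8$.

By continuity, the error exceeds $\epsilon_n$ with probability at least $1/4$ throughout a small closed ball around that member. Iterating gives nested closed balls whose radii tend to zero. By completeness they share a point $P$, at which this failure occurs for infinitely many $n$. ∎

**Lemma 6.** *Let $B$ have $2M$ points and let $D$ be a uniformly random half of $B$. Draw at most $2n$ points, independently given $D$, each uniformly from a prescribed one of $D$ and $B\setminus D$. Their joint law is within $2n^2/M$, in total variation, of independent uniform sampling from $B$.*

**Proof of Lemma 6.** Both laws are invariant under permutations of $B$, so they coincide given that the points are distinct. Under either law, a tie has probability at most $\binom{2n}2/M$. ∎

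## G Proofs

**Proof of Proposition 1.** By Lemma 1(iii), each $T\in R_0$ leaves the sets $R_\xi$ at some stage. The first such stage is a successor, so $\operatorname{rk}T$ exists. Define
$$F_T=\{f\in\{\pm1\}^{\mathcal X}:\ T\cup f|_V\in R_{\operatorname{rk}T}\text{ for every finite }V\subseteq\mathcal X\}.$$
This is a closed subset of $K$. If it realizes $U$, then $T\cup U\in R_{\operatorname{rk}T}$.

Conversely, suppose that $T\cup U\in R_{\operatorname{rk}T}$. Lemma 1(ii) extends this pattern to any finite set of points within $R_{\operatorname{rk}T}$. Compactness gives a member of $F_T$ that agrees with $U$. This proves (i) and shows that $F_T$ is nonempty.

If $\mathrm{VC}(F_T)$ were infinite, (i) and (4) would put $T$ in $R_{\operatorname{rk}T+1}$. This proves (ii).

All ranks lie below one countable ordinal. Each set $\{T:\operatorname{rk}T=\xi\}$ is a difference of analytic sets, and on it the condition $\mathrm{VC}(F_T)\ge k$ is analytic. This proves (iii). ∎

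**Proof of Theorem 1(i).** Since $F_j\subseteq K$, every point of $\hat A_n$ is within $W/\sqrt N$ of $A$. Lemma 3 and $N\ge n/2$ give (1).

Fix $z\in A$ and take $j^*$ from Lemma 4. If $j^*\le J$, then
$$\operatorname{dist}(z,\hat A_n)\le\{3(D+j^*)+W\}/\sqrt N.$$
Otherwise the distance is at most $1$, and this case has probability at most $\mathbb Ej^*/(J+1)=O(n^{-1/2})$. This proves (2).

Both $e(w)$ and $r(w)$ are minima of 1-Lipschitz functions over $A$. Their bounds follow from (1), and from (2) at a minimizer.

For $\bar s(\alpha)$, write $(\alpha,\bar s(\alpha))$ as a convex combination of three points of $A$. Let $\epsilon$ be the maximum of their distances to $\hat A_n$ and the supremum in (1). Since $(0,0)\in\hat A_n$, the height of $\operatorname{conv}\hat A_n$ at $\alpha$ lies between
$$\frac{\alpha}{\alpha+\epsilon}\{\bar s(\alpha)-\epsilon\}\quad\text{and}\quad\bar s(\alpha+\epsilon)+\epsilon.$$
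By concavity, both are within $(1+1/\alpha)\epsilon$ of $\bar s(\alpha)$. ∎

**Proof of Theorem 1(ii).** Moving $P$ by $\epsilon$ moves $A$ by at most $\epsilon$ in Hausdorff distance. The bounds just used show that all three functionals are continuous. We verify the condition of Lemma 5.

Fix an infinite VCL tree. Let $x_+$ be its root point, labeled $+1$. At the next node, label the two points $x_-$ and $x_0$ by $-1$ and $+1$.

Let $\mathcal P$ consist of the pairs supported on the points of some finite continuation $T$ of this path, subject to three conditions.

1. The point $x_+$ has positive mass under $P_+$ and none under $P_-$. The reverse holds for $x_-$.
2. The labeling $T$ minimizes $w\,\mathrm{FPR}+(1-w)(1-\mathrm{TPR})$ among all labelings.
3. The two terms are equal at $T$.

The pair of point masses at $x_+$ and $x_-$ belongs to $\mathcal P$. Because $\mathcal H$ realizes $T$, every pair in $\mathcal P$ satisfies
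$$r(w)=2e(w)=\sum_x\min\{wP_-(x),(1-w)P_+(x)\}.\tag{8}$$

Given $P\in\mathcal P$ and $\delta$, fix $0<p<\min\{\delta,P_+(x_+),P_-(x_-)\}$. Given $n$, extend the path to a node carrying a set $B$ of $2M\ge16n^2$ points. These points are distinct and new, since all their labelings are realized along the path. Remove $P_+$-mass $wp$ from $x_+$ and $P_-$-mass $(1-w)p$ from $x_-$.

- For $P^0$, spread both masses uniformly over $B$. Continue the path by a labeling with $M$ positive points.
- For $P^1$, spread the $P_+$-mass over a random half $D$ and the $P_-$-mass over $B\setminus D$. Continue the path by labeling exactly $D$ positive.

All these pairs are in $\mathcal P$. The sum (8) increases by $w(1-w)p$ under $P^0$ and is unchanged under $P^1$. This gap does not depend on $n$. Lemmas 6 and 5 show that $r(w)$ and $e(w)$ have no rate.

For $\bar s(\alpha)$, take $w=1/2$ and replace condition 3 by $\mathrm{FPR}(T)=\alpha$. Start with mass $\alpha$ at $x_0$ under both classes, and the remaining masses at $x_\pm$. Under $P^0$, continue the path by the all-negative labeling of $B$. On this family $\bar s(\alpha)=1+\alpha-2r(1/2)$, and the same argument applies. ∎

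**Proof of Theorem 2(i).** Condition on the infinite sequence of batches. Consider the closed $\rho$-balls $B\subseteq K$ with rational radii and centers in a fixed countable $\rho$-dense set. These include $K$ itself. Define
$$E_{j,B}=\{a\in[0,1]:\ \text{some }f\in F_j\cap B\text{ has }\mathrm{FPR}(f)\le a\text{ and }\mathrm{TPR}(f)=s(a)\}.$$
Each is Borel, being the set where two monotone functions agree. Call $\alpha\in(0,1)$ *regular* if:

- $s$ has a finite derivative $\lambda$ at $\alpha$;
- $\alpha\in E_{j_0,K}$ for some $j_0$;
- $\alpha$ is a density point of every $E_{j,B}$ that contains it.

By Lemma 4, Fubini's theorem and Lebesgue's differentiation and density theorems, almost every $\alpha$ is regular for almost every batch sequence. It suffices to prove (3) conditionally at a regular $\alpha$. The estimator is jointly measurable in $\alpha$ and the data, so Fubini's theorem and dominated convergence then remove the conditioning.

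Below, constants may depend on $P$, $\alpha$ and the batches, and $n$ is large enough that $J\ge j_0$. Statements involving $\hat f$ hold for every choice of it and may be read in outer probability.

*Step 1: the selected class has bounded complexity.* Choose $L$ with $|s(a)-s(\alpha)|\le L|a-\alpha|$ for all $a\ge0$. By density, there is $u_0>0$ such that $E_{j_0,K}$ meets $[\alpha-2u,\alpha-u]$ whenever $0<u\le u_0$.

Put $u=(3p_{j_0}+W)/\sqrt m$ and suppose that $u\le u_0$. Then some member of $F_{j_0}$ is feasible in (6), with objective at least $s(\alpha)-(2L+1)u$. On the other hand, any feasible $(j,f)$ has $\mathrm{FPR}(f)\le\alpha+W/\sqrt m$. Its objective is therefore at most $s(\alpha)+\{(L+1)W-p_j\}/\sqrt m$. Comparing the bounds gives
$$p_{\hat\jmath}+\sqrt m\,|\mathrm{TPR}(\hat f)-s(\alpha)|\le C(1+W),\qquad \mathrm{FPR}(\hat f)\le\alpha+W/\sqrt m.\tag{9}$$

Also,
$$\check s(a)\le s(a+W/\sqrt m)+W/\sqrt m\quad(a\ge0),\qquad \check s(a+u)\ge s(a)-u\quad(a\in E_{j_0,K}).$$
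Density and differentiability at $\alpha$ now give $\hat\lambda\to\lambda$ in probability. They also give $0\le\hat\lambda\le C(1+W)$ when $u\le u_0$.

Let $\tilde G^\pm$ and $\tilde W$ be the validation counterparts of $G^\pm$ and $W$. From (7) and (9),
$$\sqrt m\,|S-s(\alpha)|\le C(1+W+\tilde W)^2.\tag{10}$$
If $u>u_0$, then $W\ge u_0\sqrt m/2$ for large $m$. Since always $|S-s(\alpha)|\le1+m^{1/4}$, (10) holds in that case too.

*Step 2: the selected classifier is almost on the curve.* Put
$$\hat a=\alpha-\{2p_{\hat\jmath}+G^-(\hat f)\}/\sqrt m=\alpha+O_P(m^{-1/2}).$$
We claim that
$$\mathrm{TPR}(\hat f)=s(\hat a)+o_P(m^{-1/2}).\tag{11}$$
Feasibility means that $\mathrm{FPR}(\hat f)\le\hat a$, which gives the upper bound.

For the lower bound, fix $t,\epsilon>0$ and work on $\{W\le t\}$. For large $m$, (9) gives $\hat\jmath\le j_1$ and $|\hat a-\alpha|\le C_t/\sqrt m$, with $j_1$ and $C_t$ deterministic. By Lemma 3(ii), choose a rational $\eta>0$ with the following property. For large $m$, with probability at least $1-\epsilon$,
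$$|G^\pm(f)-G^\pm(g)|\le\epsilon\quad\text{whenever }j\le j_1,\ f,g\in F_j,\ \rho(f,g)\le2\eta.\tag{12}$$

For $j\le j_1$, consider the compact, possibly empty, set
$$O_j=\{f\in F_j:\mathrm{FPR}(f)\le\alpha,\ \mathrm{TPR}(f)=s(\alpha)\}.$$
Cover it by the interiors of finitely many of our balls of radius $\eta$, each meeting $O_j$. For each such ball $B$, the level $\alpha$ belongs to $E_{j,B}$ and so is a density point of it.

By (9) and compactness, for large $m$ the classifier $\hat f$ lies in one of the balls $B$ chosen for $j=\hat\jmath$. There are finitely many pairs $(j,B)$. So for large $m$, density provides
$$a\in E_{\hat\jmath,B}\cap[\hat a-2\epsilon/\sqrt m,\ \hat a-\epsilon/\sqrt m].$$
Let $g\in F_{\hat\jmath}\cap B$ satisfy $\mathrm{FPR}(g)\le a$ and $\mathrm{TPR}(g)=s(a)$. By (12), $(\hat\jmath,g)$ is feasible in (6). Optimality of $\hat f$ and a second use of (12) give
$$\mathrm{TPR}(\hat f)\ge s(a)-\frac\epsilon{\sqrt m}\ge s(\hat a)-\frac{(2\lambda+1)\epsilon+o(1)}{\sqrt m}.$$
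Letting $\epsilon\to0$ and $t\to\infty$ proves (11).

*Step 3: the limit for one validation sample.* The braces in (7) equal $\tilde G^-(\hat f)/\sqrt{m'}+\hat a-\alpha$. Using (11), $\hat\lambda\to\lambda$ and the differentiability of $s$, we obtain
$$\sqrt{m'}\{S-s(\alpha)\}=\tilde G^+(\hat f)-\lambda\tilde G^-(\hat f)+o_P(1).$$

Fix a countable $\rho$-dense subset of each $F_j$. Let $f^\circ$ be the first element of the subset for $F_{\hat\jmath}$ that is within $1/m$ of some member of $F_{\hat\jmath}$ with the selected training labels. It depends only on the training sample. By Lemma 3(ii) and tightness of $\hat\jmath$, we have $\rho(\hat f,f^\circ)\to0$ in probability. Equicontinuity then allows us to replace $\hat f$ by $f^\circ$ in the last display.

Given the training sample, $\tilde G^+(f^\circ)$ and $\tilde G^-(f^\circ)$ are independent centered binomial variables divided by $\sqrt{m'}$. By (9), $\mathrm{TPR}(f^\circ)\to s(\alpha)$. If $\lambda>0$, then $s(a)<s(\alpha)$ for all $a<\alpha$, so (9) also forces $\mathrm{FPR}(f^\circ)\to\alpha$. If $\lambda=0$, the second variable plays no role. In both cases the conditional law of $\tilde G^+(f^\circ)-\lambda\tilde G^-(f^\circ)$ converges in probability to the law in (3).

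*Step 4: averaging.* Let $Z_i=\sqrt{N_{i-1}-N_i}\,\{S_i-s(\alpha)\}$. Then
$$\sqrt n\{\hat s_n(\alpha)-s(\alpha)\}=(1+o(1))\sum_i\sqrt{(N_{i-1}-N_i)/N}\;Z_i.$$
By Step 3 and successive conditioning, any fixed number of the $Z_i$ converge jointly to independent copies of the law in (3). By (10), $\mathbb E|Z_i|\le C$ uniformly in $i$. The terms with $i>k$ therefore contribute $O(2^{-k/2})$ in expectation. Since $\sum_{i\ge1}2^{-i}=1$, (3) follows. Substituting $\hat s_n(\alpha)$ and the slope $\hat\lambda$ from $S_1$ gives a consistent variance estimate. ∎

**Proof of Theorem 2(ii).** Use the same splits, and let $\ell=w\,\mathrm{FPR}+(1-w)(1-\mathrm{TPR})$. Replace (6) by minimization of $\hat\ell(f)+2p_j/\sqrt m$. By Lemma 4, almost surely some $F_{j_0}$ attains $r(w)$. Comparison with that minimizer gives
$$p_{\hat\jmath}+\sqrt m\{\ell(\hat f)-r(w)\}\le3p_{j_0}+2W,$$
where both terms on the left are nonnegative.

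So $\hat\jmath$ is tight. By compactness, $\hat f$ is within $o_P(1)$ of some $g\in F_{\hat\jmath}$ with $\ell(g)=r(w)$. Since $\hat\ell(\hat f)\le\hat\ell(g)$, equicontinuity gives $\ell(\hat f)=r(w)+o_P(m^{-1/2})$. For a fixed Donsker class this step is known [Luedtke and Chambaz, 2020].

From each validation pair, independently keep the negative example with probability $w$ and the positive example otherwise. Let $S$ be the error frequency of $\hat f$ on the kept examples. The loss class of $F_T$ has the same VC dimension as $F_T$, so the conclusions of Lemma 3 apply to it.

As in Step 3, the centered validation error of $\hat f$ may be replaced by that of $f^\circ$. Given the training sample, the losses of $f^\circ$ are independent Bernoulli variables with mean tending to $r(w)$. Moreover, $\sqrt m|S-r(w)|\le C(1+W+\tilde W)$. Step 4 now gives the result. ∎

**Proof of Theorem 3.** The first statement follows from the VC maximal inequality. For the second we use the following fact. If one region is within $\epsilon$ of another, the part of the unit square covered by the first but not the second has area at most $2\epsilon$. In particular, the area under $s$ is continuous in $P$.

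Suppose that $\mathrm{VC}(\mathcal H)=\infty$. Then the empty pattern is in $R_1$. By Lemma 1(ii) and compactness, some $f_0$ has all its finite restrictions in $R_1$. Thus, for every finite $V$, the classifiers that agree with $f_0$ on $V$ shatter arbitrarily large sets.

These sets can be taken inside $\{f_0=-1\}$ or inside $\{f_0=1\}$. One sign works for all $V$, since otherwise the union of two counterexamples would exclude both. Negating the classifiers and exchanging the classes preserves the area. We may therefore assume that the sign is $-1$.

Let $\mathcal P$ consist of the pairs whose two members have the same finite support $V\subseteq\{f_0=-1\}$. Given such a pair and $\delta$, fix $0<p<\delta$ with $p<(1-p)\min_{x\in V}P_-(x)$. Choose $B\subseteq\{f_0=-1\}$ of size $2M$, shattered by classifiers that are negative on $V$. Write $\upsilon_E$ for the uniform law on $E$, and let $D$ be a random half of $B$. Set
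$$\begin{aligned}
P^0_\pm&=(1-p)P_\pm+p\,\upsilon_B,\\
P^1_+&=(1-p)P_++p\big(\tfrac34\upsilon_D+\tfrac14\upsilon_{B\setminus D}\big),\\
P^1_-&=(1-p)P_-+p\big(\tfrac14\upsilon_D+\tfrac34\upsilon_{B\setminus D}\big).
\end{aligned}$$
These pairs belong to $\mathcal P$.

Under $P^0$, a classifier with $\mathrm{FPR}\le p$ is negative on $V$, so its TPR equals its FPR. Under $P^1$, the point $(p/4,3p/4)$ is attained. The region for $P^1$ therefore gains a triangle of area $p^2/8$.

To bound the area it can lose, let $\eta=p^2/64$. Choose $O(\eta^{-2})$ classifiers whose rates form an $\eta$-net of the pairs attained under $P^0$. For each of them, the change in either rate under $P^1$ has mean zero and variance $O(1/M)$. With probability tending to one as $M\to\infty$, all these changes are at most $\eta$. On that event the lost area is at most $4\eta$, and the net gain is at least $p^2/16$.

Condition $D$ on this event. For any $n$, Lemma 6 makes the sample laws $1/4$-close once $M$ is large. Lemma 5 applies. ∎

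**Proof of Theorem 4.** Suppose that $\mathcal H$ is universally Glivenko–Cantelli. With probability at least $1-\delta$, both uniform deviations are at most twice the larger empirical Rademacher average plus $C\sqrt{\log(4/\delta)/n}$ [Bartlett and Mendelson, 2002]. By desymmetrization, this bound tends to zero in probability. Shifting the empirical region inward and outward by it gives a valid shrinking band.

Otherwise Lemma 2(a) holds for some $\nu'$. Draw $2M$ points from $\nu'$, and let $P_+$ and $P_-$ be uniform on the first and last $M$. Almost surely $(0,1)\in A$ for this random pair. Its averaged sample law is within $n^2/M$ of the sample law under $(\nu',\nu')$.

Letting $M\to\infty$, validity forces $\mathbb P\{(0,1)\in U_n\}\ge1-\delta$ under $(\nu',\nu')$. For that pair, $A$ lies on or below the diagonal. The band thus has width at least $1/2$ with probability at least $1-2\delta$, for every $n$. ∎

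**Proof of Proposition 2.** For (i), the classifiers are positive on half-lines $[t,\infty)$. Let $P_-$ put mass $\alpha$ at $0$ and $a_k$ at $-1/k$. Let $P_+$ put mass $1/2$ at $0$ and $b_k$ at $-1/k$. All remaining mass is at $-2$.

If every $a_k$ is positive, then $s(\alpha)=1/2$. If exactly $a_1,\dots,a_{k-1}$ and $b_1,\dots,b_k$ are positive, then $s(\alpha)=1/2+b_k$. Call the latter pair stage $k$.

Suppose that an estimator has rate $\epsilon_n$. At stage $k$, choose $n_k>n_{k-1}$ such that $\epsilon_{n_k}<b_k/2$ and the estimate exceeds $1/2+b_k/2$ with probability at least $3/4$. Require all masses chosen later to be positive, with sum at most $1/(4n_k)$. Under the final pair, the error exceeds $\epsilon_{n_k}$ with probability at least $1/2$ for every $k$. This is a contradiction.

For (ii), let $\mathcal X=\{0,1\}^{\mathbb N}$ with its uniform measure $\nu$. The first model space consists of the clopen sets. The second consists of $\mathcal X$ and the compact $\nu$-null sets. Both shatter every finite set. The first is countable, so the smallest empirical error among its first $n$ members is a consistent estimator.

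For the second, take $P_-=\nu$. Attach independent fair signs $\sigma_v$ to all finite binary words $v$. Given a set $I$ of nonnegative integers, define $P_+$ digit by digit. After the word $v$, the next digit is $1$ with probability $1/2+\sigma_v/4$ if $|v|\in I$, and with probability $1/2$ otherwise.

If $I$ is finite, then $P_+\ll\nu$ and $r(1/2)=1/2$. If $I$ is infinite, the strong law gives $P_+\perp\nu$, and inner regularity gives $r(1/2)=0$.

Now average over the signs. Once the positive observations have distinct prefixes, their remaining digits are independent and fair. Hence, if $I$ and $I'$ agree below $k$, the averaged sample laws differ by at most $n^2(5/8)^k$. The averaged expectation of any $[0,1]$-valued estimator is therefore continuous in $I$.

Consistency would make these functions converge pointwise to $\frac12\mathbb I(I\text{ is finite})$, which is nowhere continuous. This contradicts Baire's theorem on pointwise limits of continuous functions. ∎
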